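\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\head}[1]{\vskip.2cm\noindent{\bf #1}}
\newcommand{\epr}{\hfill$\Box$\par\vskip.2cm}

\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}

\begin{document}

\title{\bf Young Diagrams with Few Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask how many corners a Young diagram with $n$ cells can be forced to have by restricting
its row lengths and column lengths to two given sets. When only the rows are restricted,
$\log_2(n+1)$ corners are known to suffice. We show that in general the answer is $n^{1/4}$,
up to logarithmic factors. The same holds for optimal diagrams in Onn's optimization problem
when the functions take a bounded number of values, and for plane partitions with restricted
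line lengths.
\end{abstract}

\section{Introduction}

Let $\Lambda$ be a Young diagram with $n$ cells, whose row lengths form the partition $\lambda$
and whose column lengths form the conjugate partition $\lambda^*$. Let $r_1>\cdots>r_k$ and
$c_1<\cdots<c_k$ be the distinct parts of $\lambda$ and of $\lambda^*$, and put $r_{k+1}=c_0=0$.
The cells $(c_i,r_i)$ are the {\em corners} of $\Lambda$, and their number $k$ is its {\em type}.
Exactly $h_i=c_i-c_{i-1}$ rows have length $r_i$.

Given $f,f^*:[n]\rightarrow\Z$, call $\Lambda$ {\em optimal} if it minimizes
$f(\lambda)+f^*(\lambda^*)=\sum_if(\lambda_i)+\sum_jf^*(\lambda^*_j)$ among diagrams with $n$ cells.
Onn \cite{Onn} finds an optimal diagram in polynomial time by optimizing separately over each
possible type $k<\sqrt{2n}$. We ask which types are really needed.

For arbitrary functions the bound $\sqrt{2n}$ is asymptotically tight. If $f(x)=f^*(x)=x^2$ then
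the objective is $\sum_{(i,j)\in\Lambda}(2i+2j-2)$, so for $n=k(k+1)/2$ the only optimum is
$(k,\dots,2,1)$. Here the corners are produced by convexity. At the other extreme are functions
with values $0$ and $1$, which merely say which lengths are allowed. For $R,C\subseteq[n]$, call
$\Lambda$ an {\em $(R,C)$-diagram} if all parts of $\lambda$ are in $R$ and all parts of
$\lambda^*$ are in $C$.

\head{The Corner Problem.}
Determine the smallest number $\tau(n)$ such that, for all $R,C\subseteq[n]$, if there is an
$(R,C)$-diagram with $n$ cells, then there is one of type at most $\tau(n)$.

\begin{example}
Let $n=18$ and $R=C=\{1,4,5\}$. The partition $(5^2,4^2)$ has type $2$ and parts in $R$, but its
conjugate $(4^4,2)$ has a part outside $C$. The only $(R,C)$-diagram with $18$ cells has
$\lambda=\lambda^*=(5,4^3,1)$, and so $\tau(18)\geq3$.
\end{example}

If $C=[n]$ then type $\log_2(n+1)$ suffices. Indeed, if $2^k>n+1$ then two disjoint nonempty
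subsets of $\{r_1,\dots,r_k\}$ have the same sum, and one can be traded for the other until some
part disappears. This is the Carath\'eodory bound of Eisenbrand and Shmonin \cite{ES}; see
\cite{ADOO} for refinements and \cite{OS} for the related partition polytopes. The trade changes
the $c_i$, so the argument fails once the columns are restricted too. Diagrams restricted on both
sides were recently studied by Dietz, Flowers and Lockard \cite{DFL}, with $R$ and $C$ each
consisting of the powers of a fixed integer. For general sets we know of no earlier upper bound
on $\tau(n)$ of order below $\sqrt n$, and of no superlogarithmic lower bound.
We determine the exponent.

\begin{theorem}\label{main}
We have $\tau(n)>(4n)^{1/4}-2$ and $\tau(n)=O(n^{1/4}\log n\sqrt{\log\log n})$.
\end{theorem}

The upper bound follows from a statement about arbitrary functions, which says that convexity is
the only source of further corners. Put $f(0)=f^*(0)=0$. Call the part $r_i$ of $\lambda$
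{\em convex} if $i\geq2$ and the point $(r_i,f(r_i))$ lies strictly below the segment joining
$(r_{i+1},f(r_{i+1}))$ and $(r_{i-1},f(r_{i-1}))$. Define the convex parts of $\lambda^*$ in the
same way, using $f^*$.

\begin{theorem}\label{optimal}
Let $f,f^*:[n]\rightarrow\Z$, and let $\Lambda$ be an optimal diagram of smallest type.
Then for all but $O(n^{1/4}\log n\sqrt{\log\log n})$ indices $i$, at least one of $r_i$ and $c_i$
is convex. If each of $f,f^*$ takes at most $w$ values, then $\Lambda$ has type
$O(w\,n^{1/4}\log n\sqrt{\log\log n})$.
\end{theorem}

The exponent does not change in three dimensions. With $\N=\{1,2,\dots\}$, a {\em plane partition}
is a finite set $\Pi\subset\N^3$ of cells which is closed downward in the coordinatewise order.
Its {\em corners} are its maximal cells, and its {\em lines in direction $a$} are its nonempty
intersections with lines parallel to the $a$-th axis. A plane partition with $n$ cells can have
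on the order of $n^{2/3}$ corners.

\begin{theorem}\label{plane}
Let $S_1,S_2,S_3\subseteq[n]$. If there is a plane partition with $n$ cells whose lines in
direction $a$ have lengths in $S_a$ for $a=1,2,3$, then there is one with $O(n^{1/4}\log^8n)$
corners. For every $n$ there are such sets for which more than $(4n)^{1/4}-2$ corners are needed.
\end{theorem}

All implied constants are absolute. In the proofs of the upper bounds we assume $n\geq16$.

\section{Proof for Young diagrams}

We start with the lower bound, which comes from a congruence that each corner can shift by at
most one.

\head{Proof of the lower bound in Theorem \ref{main}.}
We may assume $n\geq4$. Let $m=\lfloor(n/4)^{1/4}\rfloor$, $M=2m$ and $\ell=(m-1)M+1$.
Let $S$ consist of the $2m-1$ numbers in $[\ell]$ which are $0$ or $1$ modulo $M$.
Taking both the $r_i$ and the $c_i$ to run over all of $S$ gives an $(S,S)$-diagram $\Lambda_0$
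whose number of cells is
$$n_0\ =\ \sum_{j=0}^{m-1}(jM+1)+(M-1)\sum_{j=1}^{m-1}jM\ =\ m+2m^3(m-1)\ \equiv\ m\pmod M\ .$$
Take any $(S,S)$-diagram with $n_0$ cells, say of type $k$, and let
$\delta_i,\epsilon_i\in\{0,1\}$ be the residues of its $r_i,c_i$ modulo $M$.
Since $n_0=\sum_i(c_i-c_{i-1})r_i$, the integer $\sigma=\sum_i(\epsilon_i-\epsilon_{i-1})\delta_i$
is congruent to $m$ modulo $2m$, and so $|\sigma|\geq m$. The nonzero differences
$\epsilon_i-\epsilon_{i-1}$ alternate in sign, so $|\sigma|\leq\lceil k/2\rceil$.
Hence $k\geq2m-1$.

To pass from $n_0$ to $n$, let $R=S\cup\{n-n_0\}$ and $C=\{1\}\cup\{x+1:x\in S\}$.
From $n\geq4m^4$ we get $n-n_0>n/2>\ell$ and $\ell(\ell+1)<n$. Putting a row of length $n-n_0$
on top of $\Lambda_0$ gives an $(R,C)$-diagram with $n$ cells. Every such diagram has exactly one
row of this length: two would give more than $n$ cells, and none would give at most
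$\ell(\ell+1)$ cells. Deleting this row leaves an $(S,S)$-diagram with $n_0$ cells and lowers the
type by one. So $\tau(n)\geq2m>(4n)^{1/4}-2$.
\epr

For the upper bound we will remove corners by extending all rows of length $r_i$ to length
$r_{i-1}$, or cutting them to length $r_{i+1}$, for several $i$ at once, so that the number of
cells is preserved. The two available steps usually have different sizes, so we need an
asymmetric substitute for the equal sums argument of \cite{ES}.

We obtain it from sunflowers, which were first used to find many disjoint sets with equal sums,
as far as we know, by Erd\H{o}s and S\'ark\"ozy \cite{ErS}. A {\em sunflower with $q$ petals} is
a family of $q$ distinct sets whose pairwise intersections all equal one set, the {\em kernel}.
The {\em petals} are the sets with the kernel removed. Building on \cite{ALWZ}, Bell, Chueluecha
and Warnke \cite[Theorem 1]{BCW} proved that there is a constant $\beta\geq4$ such that, for all
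integers $q,s\geq2$, every family of at least $(\beta q\log s)^s$ distinct sets of size $s$
contains a sunflower with $q$ petals.

\begin{lemma}\label{zero}
There is a number $L=L(n)\geq1$, with $L=O(\log^2n\log\log n)$, for which the following holds.
Let $p>0$ and let $I$ be a finite set with $|I|\geq pL$. For each $i\in I$ let
$h_i,u_i,v_i\in[n]$ with $u_i,v_i\leq p$, and let $g_i$ be a real function on $\{-v_i,0,u_i\}$
with $g_i(0)=0$ and
\begin{equation}\label{concave}
v_i\,g_i(u_i)+u_i\,g_i(-v_i)\ \leq\ 0\ .
\end{equation}
Then there are $x_i\in\{-v_i,0,u_i\}$, not all zero, with $\sum_ih_ix_i=0$ and
$\sum_ig_i(x_i)\leq0$. If (\ref{concave}) is strict for all $i$, then they can be chosen with
$\sum_ig_i(x_i)<0$.
\end{lemma}

The linear dependence on $p$ is what gives the exponent $1/4$. It cannot be improved, since for
$h_i=v_i=1$ and $u_i=p$ we need $|I|>p$.

\head{Proof.}
We may assume that $p$ is the largest of the $u_i$ and $v_i$, so $p\in[n]$. Let $b$ be the integer
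with $p<2^b\leq2p$. For each $d=0,\dots,b-1$ define two vectors in $\Z^I$. The first has $i$-th
entry $u_i$ if $2^d$ occurs in the binary expansion of $v_i$, and $0$ otherwise. The second has
$i$-th entry $-v_i$ if $2^d$ occurs in the binary expansion of $u_i$, and $0$ otherwise.
List each of these two vectors $2^d$ times. Altogether we get a list of $q=2(2^b-1)$ vectors
$y^j$, which we index by $j\in\Z_q$. Here $2\leq q<4p$, and at most $2b$ of the vectors are distinct.
For each $i$, the entry $y^j_i$ equals $u_i$ for exactly $v_i$ indices $j$, equals $-v_i$ for
exactly $u_i$ indices $j$, and is zero otherwise. Therefore
\begin{equation}\label{average}
\sum_{j\in\Z_q}y^j_i=0\ ,\quad\quad
\sum_{j\in\Z_q}g_i(y^j_i)=v_i\,g_i(u_i)+u_i\,g_i(-v_i)\ ,\quad\quad i\in I\ .
\end{equation}

Define the {\em signature} of $A\subseteq I$ to be the vector
$\left(\sum_{i\in A}h_iy^j_i\right)_{j\in\Z_q}$. Over sets of size $s$, each coordinate of the
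signature takes at most $sn^2+1$ values, so there are at most $(sn^2+1)^{2b}$ signatures.
As $b\leq\log_2(2n)$, this is at most $2^s$ when $s=\lceil\alpha\log^2n\rceil$ for a large enough
absolute constant $\alpha$. Fix this $s$ and put $L=8\beta s\log s$. Then
$$\binom{|I|}{s}\ \geq\ \left(\frac{|I|}{s}\right)^s\ \geq\ (8\beta p\log s)^s
\ \geq\ 2^s(\beta q\log s)^s\ .$$
So some sunflower with $q$ petals consists of sets of size $s$ with a common signature.
Its petals $P_j$, $j\in\Z_q$, are pairwise disjoint and nonempty. Signatures add over disjoint
unions, so the petals also have a common signature $(z_j)_{j\in\Z_q}$, and $\sum_jz_j=0$ by
(\ref{average}).

For each $e\in\Z_q$ define $x^e\in\Z^I$ by $x^e_i=y^{j+e}_i$ if $i\in P_j$, and $x^e_i=0$ if $i$
is outside $P=\bigcup_jP_j$. Then $\sum_ih_ix^e_i=\sum_jz_{j+e}=0$ for every $e$,
and (\ref{average}) gives
$$\sum_{e\in\Z_q}\ \sum_{i\in I}g_i(x^e_i)\ =\
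\sum_{i\in P}\big(v_i\,g_i(u_i)+u_i\,g_i(-v_i)\big)\ \leq\ 0\ .$$
Not all $x^e$ are zero, since each $i\in P$ has $x^e_i=u_i$ for some $e$, and those which are zero
contribute nothing to the left-hand side. So some nonzero $x^e$ has $\sum_ig_i(x^e_i)\leq0$.
If (\ref{concave}) is strict for all $i$, then the total is negative, and so is the contribution
of some $x^e$.
\epr

\head{Proof of Theorem \ref{optimal}.}
Let $r_i,c_i,h_i$ be the numbers associated with $\Lambda$. For any integers
$n\geq r'_1\geq\cdots\geq r'_k\geq r'_{k+1}=0$, form the diagram with $h_i$ rows of length $r'_i$
for each $i$, omitting empty rows. It has $\sum_ih_ir'_i$ cells, and $r'_i-r'_{i+1}$ of its
columns have length $c_i$. By summation by parts its objective value is
\begin{equation}\label{value}
\sum_{i=1}^k\Big(h_if(r'_i)+\big(f^*(c_i)-f^*(c_{i-1})\big)r'_i\Big)\ .
\end{equation}
Thus $f^*$ contributes only terms which are linear in the $r'_i$. For $2\leq i\leq k$ put
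$u_i=r_{i-1}-r_i$ and $v_i=r_i-r_{i+1}$, call $u_i+v_i$ the {\em gap} of $r_i$, and let
$$g_i(x)\ =\ h_i\big(f(r_i+x)-f(r_i)\big)+\big(f^*(c_i)-f^*(c_{i-1})\big)x\ .$$
The left-hand side of (\ref{concave}) then equals
$h_i\big(v_if(r_{i-1})+u_if(r_{i+1})-(u_i+v_i)f(r_i)\big)$.
So (\ref{concave}) holds exactly when $r_i$ is not convex.

We claim that for every $p>0$, fewer than $2pL$ of the nonconvex parts $r_i$ with $i\geq2$ have
gap at most $p$. Otherwise there is a set $I$ of at least $pL$ such indices, all of the same
parity. Take $x$ from Lemma \ref{zero}, and let $r'_i=r_i+x_i$ for $i\in I$ and $r'_i=r_i$ for
$i\notin I$. Each changed entry becomes equal to one of its two neighbors $r_{i-1},r_{i+1}$,
and both of these are unchanged. So the $r'_i$ are nonincreasing and define a diagram of type
less than $k$. This diagram has $n$ cells since $\sum_ih_ix_i=0$, and it is optimal by
(\ref{value}) since $\sum_ig_i(x_i)\leq0$. This contradicts the choice of $\Lambda$ and proves
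the claim.

Call a part {\em small} if it is at most $\sqrt n$. The gaps of the small parts $r_i$ other than
the largest one add up to at most $2\sqrt n$, so at most $2\sqrt n/p$ of these gaps exceed $p$.
Taking $p=n^{1/4}/\sqrt L$, we find that the number of small nonconvex $r_i$ is at most
$$B\ =\ 1+\frac{2\sqrt n}{p}+2pL\ =\ 1+4n^{1/4}\sqrt L\ =\ O(n^{1/4}\log n\sqrt{\log\log n})\ .$$
By symmetry the same bound holds for the small nonconvex $c_i$. Since $r_ic_i\leq n$, at least one
of $r_i,c_i$ is small for every $i$. So there are at most $2B$ indices for which neither is convex.

Now suppose each function takes at most $w$ values. If the consecutive parts $r_i,\dots,r_j$ are
all convex, then the slopes between the successive points $(r_i,f(r_i)),\dots,(r_j,f(r_j))$ are
strictly monotone. So no value of $f$ occurs three times among them, and $j-i+1\leq2w$.
The small nonconvex parts split the small convex ones into at most $B+1$ such runs.
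The same applies to $\lambda^*$, and hence $k\leq2\big(B+2w(B+1)\big)=O(wB)$.
\epr

\head{Proof of the upper bound in Theorem \ref{main}.}
Let $f$ be $0$ on $R$ and $1$ on $[n]\setminus R$, and let $f^*$ be $0$ on $C$ and $1$ on
$[n]\setminus C$. If there are $(R,C)$-diagrams with $n$ cells, then they are precisely the
optimal diagrams. Apply Theorem \ref{optimal} with $w=2$.
\epr

\section{Proof for plane partitions}

We now prove Theorem \ref{plane}. Its lower bound follows from that of Theorem \ref{main} by
taking $S_3=\{1\}$. For the upper bound, among the plane partitions with $n$ cells and allowed
line lengths choose one, $\Pi$, which maximizes
$$\Phi(\Pi)\ =\ \sum_{x\in\Pi}(x_1+x_2+x_3)\ .$$
We first use Lemma \ref{zero} to bound the number of flat pieces of the surface of $\Pi$,
and then use planarity to count the corners.

\vskip.2cm
For $y\in\N^2$ let $\pi(y)$ be the number of cells of $\Pi$ of the form $(y_1,y_2,z)$.
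Let $r_1>\cdots>r_k$ be the positive values of $\pi$, called the {\em levels}, and put $r_0=r_1$
and $r_{k+1}=0$. The {\em gap} of the level $r_i$ is $r_{i-1}-r_{i+1}$. A {\em terrace} at level
$r_i$ is a connected component of $\{y:\pi(y)=r_i\}$, where points at distance $1$ are adjacent,
and its gap is that of its level. These notions refer to direction $3$, and we define them in the
same way for directions $1$ and $2$. We claim that
\begin{equation}\label{terraces}
\mbox{for every $p\geq1$, at most $3pL$ terraces in each direction have gap at most $p$.}
\end{equation}

Suppose this fails, say in direction $3$. There is only one terrace at level $r_1$, since
$\{y:\pi(y)=r_1\}$ is closed downward. So there is a set $I$ of at least $pL$ terraces of gap at
most $p$, whose levels $r_i$ have indices $i\geq2$, all of the same parity. For $T\in I$ at level
$r_i$ put $h_T=|T|$, $u_T=r_{i-1}-r_i$ and $v_T=r_i-r_{i+1}$. If $\pi$ is given the value $z$ on
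$T$, then the cells over $T$ contribute
$$\phi_T(z)\ =\ z\sum_{y\in T}(y_1+y_2)+|T|\,\frac{z(z+1)}{2}$$
to $\Phi$. This is strictly convex in $z$, so $g_T(x)=\phi_T(r_i)-\phi_T(r_i+x)$ satisfies
(\ref{concave}) strictly. Take numbers $x_T$ from Lemma \ref{zero} with $\sum_Th_Tx_T=0$ and
$\sum_Tg_T(x_T)<0$, and obtain $\pi'$ from $\pi$ by adding $x_T$ on each $T\in I$.

Let $y,y'$ be adjacent. If $\pi(y)=\pi(y')$ then $\pi'(y)=\pi'(y')$, since the two points are in
one terrace or both have value $0$. If $\pi(y)=r_i>r_j=\pi(y')$ then $\pi'(y)\geq\pi'(y')$, since
each of the indices $i,j$ changes by at most one, and if $j=i+1$ then at most one of them changes.
So $\pi'$ defines a plane partition $\Pi'$, which has $n$ cells and $\Phi(\Pi')>\Phi(\Pi)$.

The line lengths of $\Pi'$ in direction $3$ are among the $r_i$ and so are in $S_3$.
If $\Pi'$ has a line of length $\ell$ in direction $1$, then $\pi'(\ell,y_2)>\pi'(\ell+1,y_2)$ for
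some $y_2$. By the previous paragraph $\pi(\ell,y_2)>\pi(\ell+1,y_2)$, so $\Pi$ also has a line of
length $\ell$ in direction $1$, and $\ell\in S_1$. The same holds in direction $2$.
This contradicts the choice of $\Pi$ and proves (\ref{terraces}).

\vskip.2cm
Let $x$ be a corner of $\Pi$. In each direction $a$, the line through $x$ ends at $x$.
So it determines a terrace $T_a(x)$ at level $x_a$, whose gap we denote by $\gamma_a(x)$.
Sort the corners into $O(\log^6n)$ classes according to the powers of two $X_a,W_a$ for which
$$X_a\leq x_a<2X_a\ ,\quad\quad W_a\leq\gamma_a(x)<2W_a\ ,\quad\quad a=1,2,3\ .$$
Fix a class, with $K\geq1$ corners. As $L^{3/4}=O(\log^2n)$, it suffices to show that
$K^4=O(L^3n)$. We have $X_1X_2X_3\leq n$, because $\Pi$ contains the box below each corner.

Let $k_a$ be the number of distinct levels $x_a$, and $t_a$ the number of distinct terraces
$T_a(x)$, as $x$ runs over the class. Then $k_a\leq t_a\leq6W_aL$ by (\ref{terraces}).
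The gaps of all levels below a level $r$ add up to at most $2r$. Applying this to the largest
$x_a$ in the class gives $(k_a-1)W_a\leq4X_a$. It follows that
\begin{equation}\label{levels}
k_at_a\leq48LX_a\quad\mbox{if $k_a\geq2$}\ ,\quad\quad\mbox{and}\quad\quad
k_a^2\leq48LX_a\quad\mbox{always}\ .
\end{equation}

Next we show that for any two distinct directions $a,b$,
\begin{equation}\label{planar}
K\leq k_ak_b\quad\quad\mbox{and}\quad\quad K\leq2(t_a+t_b)\ .
\end{equation}
The first inequality holds since a corner is determined by any two of its coordinates.
For the second, view the cells as unit cubes and each terrace as the set of unit squares capping
its lines. Projection along $(1,1,1)$ maps the squares of all terraces, in all three directions,
to rhombi with disjoint interiors. This is the usual picture of $\Pi$ as a rhombus tiling.
So the graph on these squares, in which squares with a common side are adjacent, is planar.
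The terraces are disjoint connected subgraphs of it, and contracting them preserves planarity.
For each corner $x$, the terraces $T_a(x)$ and $T_b(x)$ contain two faces of the cube $x$ with a
common side, and so are adjacent. They also determine $x_a$ and $x_b$, and hence $x$.
So the corners in the class give $K$ distinct edges of a simple bipartite planar graph on
$t_a+t_b$ vertices. Such a graph has at most $2(t_a+t_b)$ edges, which proves (\ref{planar}).

If some $k_a$ equals $1$, say $k_1=1$, then $k_2,k_3\geq K$ by (\ref{planar}), and (\ref{levels})
gives $K^4\leq k_2^2k_3^2\leq(48L)^2n$. Otherwise, name the directions so that
$t_1\geq t_2\geq t_3$. Then $K\leq2(t_2+t_3)\leq4t_2\leq4t_1$. Using (\ref{planar}),
$k_3\leq t_3$ and (\ref{levels}), we conclude that
$$K^4\ \leq\ (k_1k_3)(k_2k_3)(4t_1)(4t_2)\ \leq\ 16\prod_{a=1}^3k_at_a\ \leq\ 16(48L)^3n\ .$$
This completes the proof of Theorem \ref{plane}.
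\epr

Three questions remain open. We do not know whether $\tau(n)=\Theta(n^{1/4})$, what the right
dependence on $w$ in Theorem \ref{optimal} is, or whether the exponent is still $1/4$ for diagrams
of every fixed dimension above three.

\end{document}
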